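\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Pdim}{Pdim}
\DeclareMathOperator{\fat}{fat}
\DeclareMathOperator{\spn}{span}

\title{The Sample Complexity of Dictionary Learning\\ with Greedy and Lasso Encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learned dictionary is used through an encoder, usually a greedy pursuit or the Lasso. Existing generalization bounds either concern the error of an optimal code or assume that the encoder is stable, and it has been open what holds otherwise. We answer this for dictionaries of $p$ atoms in $\R^n$ and codes with $k$ nonzero entries, where $6\le k\le\min\{n,p\}/4$. For linear classification from the codes of orthogonal matching pursuit (OMP), the Lasso or best subset selection, the optimal sample complexity is $\Theta(npk\log(ep/k)/\varepsilon^2)$. The same number of samples is necessary and sufficient for uniform convergence of the reconstruction error of OMP. Up to the logarithm, this lower bound persists on incoherent dictionaries, for which $\widetilde O(np/\varepsilon^2)$ samples are known to suffice with optimal codes. We also show that no algorithm learns OMP dictionaries at a dimension-free rate, even with six atoms and two steps. The upper bounds adapt the state-counting argument that Cheng and Basu developed for branch-and-cut. The matching lower bounds rest on a simulation theorem: each of these encoders can evaluate an arbitrary maxout network, using one nonzero coefficient per unit.
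\end{abstract}

\section{Introduction}\label{sec:intro}

Sparse coding represents a signal as a combination of a few vectors from a dictionary. It is a standard tool for compression, denoising and classification, and the dictionary is usually learned from examples \cite{ksvd,task}. Throughout, a \emph{signal} is a unit vector $x\in\R^n$, and a \emph{dictionary} is a matrix $D\in\R^{n\times p}$ with unit columns $d_1,\dots,d_p$, called atoms. Given a sparsity level $k\le\min\{n,p\}$, an \emph{encoder} returns a code $\alpha_D(x)\in\R^p$ with at most $k$ nonzero entries.

Finding the code of smallest error is NP-hard \cite{dma}. The usual substitutes are matching pursuit (MP) \cite{mz} and orthogonal matching pursuit (OMP) \cite{pati}, shown in Algorithm~\ref{alg}.

\begin{algorithm}[H]
\caption{Greedy pursuit}\label{alg}
\begin{algorithmic}[1]
\Require Dictionary $D$, signal $x$, number of steps $k$.
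\State $\alpha\gets0$, $r\gets x$, $S\gets\emptyset$.
\For{$t=1,\dots,k$}
\State If $D^\T r=0$, stop.
\State Let $j$ be the smallest index maximizing $|\ip r{d_j}|$, and add $j$ to $S$.
\State \textbf{MP:} $\alpha_j\gets\alpha_j+\ip r{d_j}$. \quad\textbf{OMP:} $\alpha\gets$ the least squares code of $x$ supported on $S$.
\State $r\gets x-D\alpha$.
\EndFor
\Ensure $\alpha_D(x)=\alpha$.
\end{algorithmic}
\end{algorithm}

We also treat two encoders defined by optimization.
\begin{itemize}
\item \emph{Best subset selection} (BSS) returns a code of smallest error among those supported on at most $k$ linearly independent atoms.
\item \emph{The Lasso} with parameter $\lambda>0$ returns a minimizer over $\R^p$ of $\frac12\|x-D\alpha\|^2+\lambda\|\alpha\|_1$ that is supported on at most $k$ linearly independent atoms. It returns $0$ if there is none. For $k=\min\{n,p\}$ such a minimizer always exists \cite{tib}, so that case is the ordinary Lasso.
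\end{itemize}
Both break ties by a fixed order on supports (signed supports for the Lasso), with smaller supports first.

An encoder gives rise to two function classes, the reconstruction errors and the linear predictors:
\[
\cH=\{h_D:x\mapsto\|x-D\alpha_D(x)\|\},\qquad
\cF=\{F_{D,w}:x\mapsto\ip w{\alpha_D(x)},\ \|w\|\le1\}.
\]
How many samples do these classes require? The difficulty is that the code is a discontinuous function of $D$. In Algorithm~\ref{alg}, an arbitrarily small change of $D$ can alter one choice, and with it all later choices.

\section{Prior work and our contributions}

\subsection{Related empirical work}

\paragraph{Learning to reconstruct.} K-SVD \cite{ksvd} alternates dictionary updates with a pursuit step, typically OMP. Kernel versions run OMP in a feature space whose dimension may be infinite \cite{kernel}. The learned greedy method \cite{lgm} unrolls OMP and trains the dictionary end to end.

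\paragraph{Learning to predict.} Task-driven dictionary learning \cite{task} trains a dictionary jointly with a linear predictor on Lasso codes. Discriminative K-SVD \cite{dksvd} does so with OMP codes.

\subsection{Related theoretical work}

A class \emph{$\gamma$-shatters} $x_1,\dots,x_N$ if there are thresholds $y_i$ such that, for every $s\in\{\pm1\}^N$, some member $f$ has $s_i(f(x_i)-y_i)\ge\gamma$ for all $i$. The largest such $N$ is $\fat_\gamma$, and the pseudo-dimension is $\Pdim=\sup_{\gamma>0}\fat_\gamma$. For $m$ independent samples, the worst-case generalization gap satisfies
\begin{equation}\label{eq:gap}
G_m(\cH):=\sup_\nu\ \E_{x_1,\dots,x_m\sim\nu}\sup_{h\in\cH}\Big|\E_\nu h-\frac1m\sum_{i=1}^mh(x_i)\Big|
=O\Big(\sqrt{\Pdim(\cH)/m}\Big),
\end{equation}
by Haussler's packing bound \cite{haussler} and chaining. A binary class of VC dimension $V\ge2$ has agnostic sample complexity $\Theta((V+\log(1/\delta))/\varepsilon^2)$ \cite[Theorem 6.8]{ssbd}.

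\paragraph{Reconstruction.} Maurer and Pontil \cite{mp} proved dimension-free bounds for optimal codes of bounded norm. Vainsencher, Mannor and Bruckstein \cite{vmb} treated BSS on dictionaries with a small Babel function \cite{tropp},
\[
\mu_k(D)=\max_{|S|=k}\ \max_{i\notin S}\ \sum_{j\in S}|\ip{d_i}{d_j}|.
\]
For $\mu_{k-1}(D)\le1/2$ they bound the gap by $O(\sqrt{np\log(mk)/m})$, and they give a dimension-free bound for the squared error. Gribonval et al.\ \cite{grib} extended the first bound to many penalties and constraint sets. All of these results concern the optimal value of the coding problem. Vainsencher et al.\ motivate incoherence by the approximation guarantees it gives to tractable encoders, and leave generalization bounds for those encoders open.

\paragraph{Prediction.} Mehta and Gray \cite{mg} proved the first bounds for prediction from Lasso codes. In our notation they have order $\widetilde O(\sqrt{np/m})$ and, in infinite dimension, $\widetilde O(\sqrt{p^2k/m})$. Both depend on stability: small subdictionaries must be well conditioned, and inactive atoms must stay inactive by a margin. Sulam, Muthukumar and Arora \cite{sma} use conditions of the same kind. Mehta and Gray leave open what lower bounds hold, and whether such conditions are needed.

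\subsection{Our contribution}

We prove the following results.
\begin{enumerate}
\item For OMP, BSS and the Lasso, both the pseudo-dimension of $\cF$ and its fat-shattering dimension at scale $1/8$ are $\Theta(npk\log(ep/k))$ (Theorem~\ref{thm:predict}). Stability is thus unnecessary for learning. Dropping it costs a factor $k$, up to logarithms, and rules out dimension-free bounds.
\item The reconstruction error of OMP has the same complexity (Theorem~\ref{thm:recon}). A lower bound $\Omega(npk)$ holds even for incoherent dictionaries, so neither bound of \cite{vmb} extends to greedy encoders.
\item No learning rule achieves small excess reconstruction error for OMP at a dimension-free rate (Theorem~\ref{thm:nolearn}).
\end{enumerate}
The first two results also hold for MP, with $\log p$ replacing $\log(ep/k)$ in the upper bounds.

Our starting point is the analysis of branch-and-cut by Cheng and Basu \cite{cb}. They view an algorithm as a sequence of scored decisions, list the states it can reach, and fix its entire trajectory by the signs of polynomial score differences. For linear scores this bounds the pseudo-dimension by the product of the number of parameters, the horizon and the logarithm of the number of actions. A pursuit has $np$ parameters, horizon $k$ and $p$ actions. Its residual depends on the parameters, but it is a rational function of low degree once the earlier choices are fixed. Our upper bounds follow from this observation. Counting sign patterns in this way goes back to \cite{gj}, and related arguments appear in \cite{biw,enet}.

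Most of our work lies in showing that all three factors are necessary, although each atom is selected at most once in our examples. We make the residual store the score of each winning atom, where later atoms can read it. We then apply the bit extraction technique of \cite{bmm,bhlm}. The simulation has precedents in spirit. MP can behave chaotically \cite{dma}, and separated scales have been used to build long Lasso paths \cite{my} and to make energy minimization imitate a feedforward network \cite{xs}.

\section{General Framework and Sample Complexity Bounds}\label{sec:general}

\subsection{Upper bounds from counting states}

\begin{definition}
An encoder has a \emph{$(Q,K,d)$-structure} if the following holds for every signal $x$. There are at most $Q$ \emph{states}, each consisting of a polynomial $\Delta$ and a vector $A$ of $p$ polynomials, and at most $K$ \emph{test} polynomials. All are polynomials in the entries of $D$ of degree at most $d$. For every dictionary $D$, the signs of the tests determine a state with $\Delta(D)>0$ and $\alpha_D(x)=A(D)/\Delta(D)$.
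\end{definition}

\begin{theorem}\label{thm:upper}
If the encoder has a $(Q,K,d)$-structure with $d\ge2$, then $\Pdim(\cH)$ and $\Pdim(\cF)$ are $O(np\log(d(Q+K)))$.
\end{theorem}

\subsection{Lower bounds from maxout programs}

The next definition describes a maxout network \cite{maxout} with its units listed in order.

\begin{definition}
A \emph{maxout program} with input $u\in\R^{n_0}$ and $J$ units computes
\[
y_j=\max_a\ \varphi_{j,a}(u,y_1,\dots,y_{j-1}),\qquad j=1,\dots,J.
\]
Each unit has finitely many linear forms $\varphi_{j,a}$, called its \emph{pieces}. An input is \emph{regular} if each unit has a unique maximizing piece $a_j$, called its \emph{winner}.
\end{definition}

\begin{lemma}\label{lem:bits}
Let $P,n_1,R,\beta$ be positive integers. There is a set of $Pn_1(R\beta+1)$ inputs in $\R^{n_1+3}$ such that every labeling of it by $\{0,1\}$ is computed by a maxout program of the following form. The first unit has $P$ pieces, the next $2R$ units have $2^\beta$ pieces each, and the last unit has two pieces, indexed by $0$ and $1$. Every input in the set is regular, and its label is the winner of the last unit.
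\end{lemma}

\begin{theorem}[Simulation]\label{thm:sim}
Fix $J$, a finite set of inputs in $\R^{n_0}$, and $n\ge n_0+2J+2$. In each case below there are signals $x(u)\in\R^n$, one per input, with the following property. For every $J$-unit program on which these inputs are regular, there is a dictionary as described.
\begin{enumerate}
\item[(a)] For MP, OMP and BSS with $k=J$, the dictionary has one atom per piece. The code of $x(u)$ is supported on the winners, each with coefficient at least $1/(4\sqrt k)$.
\item[(b)] For the Lasso with $0<\lambda\le1/2$ and $k\ge J+1$, the dictionary has one atom per piece and one further atom. The minimizer for $x(u)$ is unique and is supported on the winners and the further atom. The last winner has coefficient at least $0.19$.
\end{enumerate}
\end{theorem}

\section{Application to Dictionary Learning}\label{sec:app}

\begin{lemma}\label{lem:structure}
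OMP, BSS and the Lasso have $(Q,K,8k)$-structures with $\log(Q+K)=O(k\log(ep/k))$. MP has one with $\log(Q+K)=O(k\log(ep))$.
\end{lemma}

We begin with prediction. All implied constants in this section are absolute.

\begin{theorem}\label{thm:predict}
Let $6\le k\le\min\{n,p\}/4$. For OMP, BSS and the Lasso with any $0<\lambda\le1/2$,
\[
\fat_{1/8}(\cF)=\Theta\big(npk\log(ep/k)\big)\quad\text{and}\quad\Pdim(\cF)=\Theta\big(npk\log(ep/k)\big).
\]
The lower bound holds with all thresholds equal to zero. Hence agnostic learning of the classifiers $\operatorname{sign}F_{D,w}$ has sample complexity
\[
\Theta\left(\frac{npk\log(ep/k)+\log(1/\delta)}{\varepsilon^2}\right).
\]
For MP the same lower bounds hold, and the upper bounds hold with $\log p$ in place of $\log(ep/k)$.
\end{theorem}

\begin{remark}
The lower bound also holds for a bounded Lipschitz loss, as used in \cite{mg}. Indeed, the ramp loss $\min\{1,(1-8yF(x))_+\}$ dominates the classification loss and equals it for the shattering predictors.

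The theorem also covers the ordinary Lasso. Let $k_*=\min\{n,p\}\ge24$. Apply the upper bound with $k=k_*$ and the lower bound, whose minimizers are unique, with $k=\lfloor k_*/4\rfloor$. Both dimensions are then $\Theta(npk_*\log(ep/k_*))$.
\end{remark}

We turn to reconstruction. Let $\cH_\mu=\{h_D:\mu_k(D)\le\mu\}$.

\begin{theorem}\label{thm:recon}
There are constants $\gamma_0,C>0$ such that the following hold for MP and OMP whenever $6\le k\le\min\{n,p\}/4$.
\begin{enumerate}
\item[(a)] For OMP, $\fat_{\gamma_0}(\cH)$ and $\Pdim(\cH)$ are $\Theta(npk\log(ep/k))$, and
\[
G_m(\cH)=\Theta\Big(\min\Big\{1,\sqrt{npk\log(ep/k)/m}\Big\}\Big).
\]
For MP the same holds with $\log p$ in the upper bounds.
\item[(b)] If $0<\mu<1$ and $n\ge Ck^2\mu^{-2}\log p$, then
\[
\fat_{\gamma_0\mu^2}(\cH_\mu)=\Omega(npk),\qquad
G_m(\cH_\mu)=\Omega\Big(\mu^2\min\Big\{1,\sqrt{npk/m}\Big\}\Big).
\]
\end{enumerate}
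The same statements hold for the squared error.
\end{theorem}

A lower bound on $G_m$ leaves room for a learning rule that avoids the dictionaries which overfit. The next result shows that no rule avoids the dependence on $n$.

\begin{theorem}\label{thm:nolearn}
Consider OMP with $k=2$ and $p=6$. There is a constant $\varepsilon_0>0$ such that, for every $n\ge7$ and every rule that maps $m\le(n-5)/2$ samples to a dictionary $\widehat D$, some distribution $\nu$ satisfies
\[
\E\big[\E_\nu h_{\widehat D}\big]\ge\inf_D\E_\nu h_D+\varepsilon_0.
\]
In an infinite-dimensional Hilbert space this holds for every $m$.
\end{theorem}

With BSS in place of OMP, the same problem is a special case of clustering by $15$ planes, which has dimension-free bounds \cite{buc}. The obstruction therefore comes from the greedy encoder.

\section{Conclusions and Future Work}

Counting the states of an encoder gives generalization bounds with no assumption on the dictionary. These bounds are tight up to constants for prediction from OMP, BSS and Lasso codes, and for the generalization gap of OMP reconstruction.

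Three questions remain. First, for MP the bounds differ by the factor $\log p/\log(ep/k)$, which is bounded when $k\le p^{0.99}$. Second, we have not determined how the minimax excess reconstruction error depends on $p$ and $k$. Third, our simulation uses scales that are doubly exponentially small in $k$. Some growth in precision is unavoidable, since there are at most $2^{npb}$ dictionaries with $b$-bit entries, but we do not know whether $\mathrm{poly}(k,\log(np))$ bits per entry suffice.

\appendix

\section{Auxiliary Lemmas}

\begin{lemma}[Warren's bound, in the form of \cite{gj}]\label{lem:warren}
Any $K\ge W$ polynomials of degree at most $d$ in $W$ real variables take at most $(8edK/W)^W$ sign patterns in $\{-,0,+\}^K$.
\end{lemma}

\begin{lemma}[Lasso optimality conditions; see \cite{tib}]\label{lem:kkt}
Let $\alpha$ have support $S$ and residual $r=x-D\alpha$. It minimizes the Lasso objective if and only if $\ip r{d_j}=\lambda\operatorname{sign}\alpha_j$ for $j\in S$ and $|\ip r{d_j}|\le\lambda$ for $j\notin S$. If these inequalities are strict and the atoms in $S$ are linearly independent, the minimizer is unique.
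\end{lemma}

\begin{lemma}\label{lem:gap}
If a class $\gamma$-shatters $N\ge2$ points with a common threshold $y$, then its gap is at least $\frac\gamma4\min\{1,\sqrt{N/m}\}$.
\end{lemma}

\begin{proof}
Let $\nu$ be uniform on the points, and let point $x_i$ occur $m_i$ times in the sample. Choose $h$ with $h(x_i)\ge y+\gamma$ if $m_i<m/N$, and $h(x_i)\le y-\gamma$ otherwise. Its true mean exceeds its empirical mean by
\[
\sum_i\Big(\frac1N-\frac{m_i}m\Big)(h(x_i)-y)\ge\frac\gamma m\sum_i\Big|m_i-\frac mN\Big|.
\]
The binomial variable $m_i$ has variance $V\ge m/(2N)$ and fourth central moment at most $V+3V^2$. H\"older's inequality gives $\E|m_i-m/N|\ge V/\sqrt{1+3V}\ge\frac12\min\{V,\sqrt V\}$. Summing over $i$ proves the claim.
\end{proof}

\section{Proofs of the results from Section~\ref{sec:general}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $W=np+p$, and suppose that $N\ge W$ signals are shattered. For each signal $x$ with threshold $y$, list its tests and one further polynomial per state:
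\[
\ip wA-y\Delta\quad\text{for }\cF,\qquad\qquad\|\Delta x-DA\|^2-y|y|\Delta^2\quad\text{for }\cH.
\]
The tests determine the state. The further polynomial of that state has the sign of $F_{D,w}(x)-y$, respectively $h_D(x)-y$. By Lemma~\ref{lem:warren},
\[
2^N\le\big(8e(2d+2)(Q+K)N/W\big)^W.
\]
Taking logarithms and using $\log_2t\le t/2+1$ at $t=N/W$ gives $N=O(W\log(d(Q+K)))$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bits}]
Put $B=2^\beta$ and $M=R\beta+1$. For $v\in[P]$, $i\in[n_1]$ and $\ell\in[M]$, take the input
\[
u=(1,\ v,\ v^2,\ 2^{\ell-M}e_i),
\]
where $e_i$ is a standard basis vector of $\R^{n_1}$. Given labels $s_{v,i,\ell}$, define $\theta_v\in(0,1)^{n_1}$ by
\[
\theta_{v,i}=\sum_{\ell=1}^Ms_{v,i,\ell}2^{-\ell}+2^{-M-1}.
\]
The first unit has pieces $-(a-v)^2+\ip{\theta_a}{2^{\ell-M}e_i}$ for $a\in[P]$, which are linear in $u$. Only the piece $a=v$ is positive, so the output is $T_0=2^{\ell-M}\theta_{v,i}$.

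Let $T_t$ be the fractional part of $B^tT_0$. For $0\le t\le R$, the number $B^tT_0$ is an odd multiple of $2^{\beta t+\ell-2M-1}$, and this exponent lies in $[-2M,-2]$. Hence, for $1\le t\le R$ and $\eta=2^{-2M-1}$, the numbers $BT_{t-1}$ and $BT_{t-1}+\eta$ are nonintegers in $(0,B)$ with the same integer part.

For a noninteger $z\in(0,B)$, the maximum
\[
\Phi(z)=\max_{a\in\{0,\dots,B-1\}}\big(az-a(a+1)/2\big)
\]
is attained only at $a=\lfloor z\rfloor$, because passing from $a-1$ to $a$ adds $z-a$. Therefore
\[
T_t=BT_{t-1}-\frac{\Phi(BT_{t-1}+\eta)-\Phi(BT_{t-1})}\eta.
\]
Two units per stage thus make $T_R$ a linear form in earlier outputs. Constants are available through the first input coordinate.

Finally, $T_R$ is the fractional part of $2^{\ell-1}\theta_{v,i}$. It exceeds $1/2$ if $s_{v,i,\ell}=1$ and is below $1/2$ otherwise. Give the last unit the piece $1/2$ with index $0$ and the piece $T_R$ with index $1$.
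\end{proof}

\subsection{Turning pieces into atoms}

Fix a program and a finite set of regular inputs. Regard the inputs as vectors in an $n_0$-dimensional subspace $U\subseteq\R^n$. Choose $\tau>0$ with $\tau\|u\|\le1/(25\sqrt k)$ for all of them. Write the pieces as
\[
\varphi_{j,a}=\ip{\psi_{j,a}}u+\sum_{i<j}\chi_{j,a,i}\,y_i,\qquad\psi_{j,a}\in U.
\]

Each construction below specifies unit \emph{base vectors} $b_{j,a}$ and \emph{probes} $q_j$, with $b_{j,a}$ orthogonal to $U$ and to $q_1,\dots,q_{j-1}$. For $\omega\in(0,1)$ put $\sigma_j=\omega^{2^j-1}$ and $\rho_j=\omega^{2^{j-1}}$, so that
\begin{equation}\label{eq:scales}
\sigma_j/\sigma_{j-1}=\rho_j,\qquad\rho_j^2=\rho_{j+1}=\omega\sigma_j.
\end{equation}
The atom of the piece $(j,a)$ is
\begin{equation}\label{eq:atom}
d_{j,a}=\frac{b_{j,a}+\pi_{j,a}}{\|b_{j,a}+\pi_{j,a}\|},\qquad
\pi_{j,a}=\sigma_j\Big(\frac{\psi_{j,a}}\tau+\sum_{i<j}\frac{\chi_{j,a,i}}{\sigma_i}\,q_i\Big).
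\end{equation}

In estimates involving $\omega$, the notation $O(\cdot)$, $o(\cdot)$ and $\to$ refers to $\omega\to0$ with everything else fixed. There are finitely many inputs, so one small $\omega$ will serve for all of them. The signals will not depend on $\omega$. For a given input, $\varphi_{j,a}$ denotes the value of the piece, and we abbreviate $d_j=d_{j,a_j}$ and $b_j=b_{j,a_j}$.

\begin{lemma}\label{lem:read}
Let $r=O(1)$ have projection $\tau u+o(1)$ on $U$, and suppose that $\ip r{q_i}=\sigma_i(y_i+o(1))$ for all $i<j$. Then, for every $a$,
\[
\ip r{d_{j,a}}=\ip r{b_{j,a}}+\sigma_j(\varphi_{j,a}+o(1)).
\]
\end{lemma}

\begin{proof}
The vector $\pi_{j,a}$ is orthogonal to $b_{j,a}$ and has norm $O(\rho_j)$. By \eqref{eq:scales}, the denominator in \eqref{eq:atom} is $1+O(\rho_j^2)=1+o(\sigma_j)$. The hypotheses give $\ip r{\pi_{j,a}}=\sigma_j(\varphi_{j,a}+o(1))$.
\end{proof}

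The next lemma is stated in the generality needed for Theorem~\ref{thm:recon}.

\begin{lemma}\label{lem:greedy}
Let $J\le k$ and $\zeta\in(0,1]$. Let the subspaces $U,H_1,\dots,H_J$ and the unit vectors $o_1,\dots,o_J$ be mutually orthogonal. Suppose that $H_j$ contains the base vectors of unit $j$ and a unit vector $z_j$, with
\[
\ip{b_{j,a}}{z_j}=\kappa_j>0,\qquad\ip{b_{j,a}}{b_{j,a'}}\ge\zeta\qquad\text{for all }a,a'.
\]
Let $c_1>\dots>c_J>(1-\zeta)c_1$ be positive. Use the probes $q_j=(o_j-z_j)/\kappa_j$ and the signal
\begin{equation}\label{eq:signal}
x=\tau u+\sum_{j=1}^J\frac{c_j}{\kappa_j}\big(z_j+(1-\kappa_j^2)o_j\big)+x',
\end{equation}
where $x'$ is orthogonal to $U$ and to all $H_j$ and $o_j$. The dictionary may contain further atoms $g$ that do not depend on $\omega$, are orthogonal to $H_1,\dots,H_{J-1}$, and satisfy $|\ip xg|<c_J$.

Then, for small $\omega$, both MP and OMP select $d_1,\dots,d_J$ in their first $J$ steps. After these steps the coefficients tend to $c_1,\dots,c_J$. The residual $r_{j-1}$ before step $j$ satisfies
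\begin{equation}\label{eq:score}
\ip{r_{j-1}}{d_{j,a}}=c_j+\sigma_j(\varphi_{j,a}+o(1)).
\end{equation}
\end{lemma}

\begin{proof}
Suppose that the first $t$ selections are $d_1,\dots,d_t$, so that $r_t=x-\sum_{j\le t}\alpha_jd_j$. The limits $b_j$ of these atoms are orthonormal, and $\ip x{b_j}=c_j$. Hence $\alpha_j\to c_j$ for both encoders, and the projection of $r_t$ on $U$ is $\tau u+o(1)$. It remains to identify the next selection when $t<J$.

\emph{The residual stores the outputs.} We use two estimates for $j\le t$. The first is
\[
\ip{r_t}{d_j}=o(\sigma_j).
\]
For OMP this inner product is zero. For MP it is zero after step $j$, and step $i>j$ changes it by $-\alpha_i\ip{d_i}{d_j}$. This change is $O(\rho_i)=o(\sigma_j)$, since $b_i\perp d_j$.

The second estimate is
\[
\ip{r_t}{b_j+q_j}=o(\sigma_j).
\]
Indeed, $\ip x{q_j}=-c_j$ and $\ip{b_j}{q_j}=-1$, so $b_j+q_j$ is orthogonal to $x$ and to $b_j$. It lies in $H_j\oplus\R o_j$, so it is also orthogonal to $d_1,\dots,d_j$. Its inner product with $d_i$ for $i>j$ is $O(\rho_i)=o(\sigma_j)$.

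We now show $\ip{r_t}{q_j}=\sigma_j(y_j+o(1))$ by induction on $j\le t$. Given this for smaller indices, Lemma~\ref{lem:read} and the first estimate give $\ip{r_t}{b_j}=-\sigma_j(y_j+o(1))$. The second estimate completes the step.

\emph{The next selection.} The atoms $d_1,\dots,d_t$ are orthogonal to $H_{t+1}$, so $\ip{r_t}{b_{t+1,a}}=c_{t+1}$ exactly. Lemma~\ref{lem:read} gives \eqref{eq:score} for $j=t+1$. Thus $d_{t+1}$ beats the other atoms of its unit.

For $j\le t$, the correlation of $r_t$ with $d_{j,a}$ tends to $c_j(1-\ip{b_j}{b_{j,a}})\in[0,(1-\zeta)c_1]$. For $j>t+1$ it tends to $c_j$. For a further atom $g$ it tends to $\ip xg$. All these limits are smaller than $c_{t+1}$ in absolute value, so $d_{t+1}$ is selected.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sim}}

\paragraph{MP and OMP.} Apply Lemma~\ref{lem:greedy} with $H_j=\R z_j$, $b_{j,a}=z_j$ and $\kappa_j=\zeta=1$. Choose the $c_j$ strictly decreasing in $[1/(3\sqrt k),1/(2\sqrt k)]$. Then $\|x-x'\|<1$, and we choose $x'$ along one more coordinate so that $\|x\|=1$. This uses $n_0+2J+1$ dimensions, and $x$ does not depend on the program. The lemma gives the claim.

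\paragraph{BSS.} Keep the same dictionary and signals. We show that $\{d_1,\dots,d_k\}$ is the unique best support. Its squared error tends to $\|x'\|^2+\tau^2\|u\|^2$. If a support contains no atom of unit $j$, all of its atoms are orthogonal to $z_j+o_j$ and to $x'$. Its squared error is then at least $\|x'\|^2+c_j^2/2$, which is larger.

The remaining supports contain exactly one atom from each unit. Add their atoms in the order of the units. When an atom $d$ of unit $i$ is added to a span $V$ with residual $r$, the squared error drops by $\ip rd^2/\operatorname{dist}(d,V)^2$. Since $z_i\perp V$, we have $\operatorname{dist}(d,V)^2=1-O(\rho_i^2)$ and $\ip rd=c_i+O(\rho_i)$. So the drop is $c_i^2+O(\rho_i)$, whatever the earlier choices were.

Suppose that a support first differs from the winners at unit $j$, where it uses the piece $a$. By \eqref{eq:score}, its drop at that unit is smaller than that of $d_j$ by $2c_j\sigma_j(y_j-\varphi_{j,a}+o(1))$. The later drops of the two supports differ by $O(\rho_{j+1})=o(\sigma_j)$ in total. Since $y_j>\varphi_{j,a}$, this support is strictly worse. Hence BSS returns the OMP code.

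\paragraph{The Lasso.} Take orthonormal vectors $z_*,z_0,\dots,z_J$ orthogonal to $U$. Put $b_j=(z_j+z_*)/\sqrt2$ for $0\le j\le J$. For $j\ge1$ use $b_{j,a}=b_j$ and $q_j=b_0-b_j$. Then $b_j\perp q_i$ for $1\le i<j$, as \eqref{eq:atom} requires. The further atom is $d_0=b_0$. Let
\[
x=\tau u+\sqrt2\,\lambda z_*+\sum_{j=0}^Jc_jb_j+x',\qquad c_J=\tfrac15,\quad c_0=\dots=c_{J-1}=\tfrac1{20J}.
\]
We have $\|x-x'\|\le\frac1{25}+\frac1{\sqrt2}+\frac14<1$, so $x'$ can again normalize $x$ along a new coordinate. This uses $n_0+J+3\le n$ dimensions.

Define $\alpha_0,\dots,\alpha_J$ and $r=x-\sum_j\alpha_jd_j$ by the linear system
\[
\ip r{d_j}=\lambda,\qquad0\le j\le J.
\]
The $b_j$ are linearly independent, and the limiting system is solved by $\alpha_j=c_j$. So for small $\omega$ the $d_j$ are independent, the solution exists, and $\alpha_j\to c_j>0$.

We claim that $\ip r{q_j}=\sigma_j(y_j+o(1))$ for $j\ge1$. Given this for smaller indices, Lemma~\ref{lem:read} yields $\ip r{b_j}=\lambda-\sigma_j(y_j+o(1))$. Since $\ip r{b_0}=\lambda$, the claim follows. For $a\ne a_j$, the same lemma now gives
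\[
\ip r{d_{j,a}}=\lambda-\sigma_j(y_j-\varphi_{j,a}+o(1))\in(0,\lambda).
\]
By Lemma~\ref{lem:kkt}, $\alpha$ is the unique minimizer. It has $J+1\le k$ nonzero entries, and $\alpha_J\to1/5$. \qed

\section{Proofs of the results from Section~\ref{sec:app}}

\begin{proof}[Proof of Lemma~\ref{lem:structure}]
There are at most $(ep/k)^k$ supports $S$ with $|S|\le k$. In particular $p\le(ep/k)^k$. Put $\Delta_S=\det(D_S^\T D_S)$. When $\Delta_S>0$, Cramer's rule writes the least squares code on $S$ as $A_S/\Delta_S$ and its residual as $R_S/\Delta_S$. All these polynomials have degree at most $2k$.

For OMP, use these states and the tests $\ip{R_S}{d_i}$ and $\ip{R_S}{d_i}^2-\ip{R_S}{d_j}^2$. Their signs determine every step, starting from $S=\emptyset$. A selected atom has nonzero correlation with the residual, so it lies outside the current span and $\Delta_S$ stays positive.

For BSS, use the same states and the tests $\Delta_S$ and $\|R_S\|^2\Delta_{S'}^2-\|R_{S'}\|^2\Delta_S^2$.

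For the Lasso, use the zero code and one state for each $S$ and $s\in\{\pm1\}^S$. The code of this state is $(D_S^\T D_S)^{-1}(D_S^\T x-\lambda s)$. The tests are $\Delta_S$, the numerators of the coefficients, and the inequalities of Lemma~\ref{lem:kkt} with denominators cleared.

For MP, the states are the sequences of at most $k$ indices. Along a fixed sequence, the code and the residual are polynomials of degree at most $2k$. Use the tests of OMP with $\Delta=1$.

In every case $K=O(Q^2+Qp^2)$ and all degrees are at most $8k$.
\end{proof}

Together with Theorem~\ref{thm:upper} and \eqref{eq:gap}, this proves all the upper bounds. For the lower bounds in Theorems~\ref{thm:predict} and~\ref{thm:recon}, use Lemma~\ref{lem:bits} with
\[
R=\lfloor(k-2)/4\rfloor,\qquad n_1=\lceil n/4\rceil,\qquad\beta=\lfloor\log_2(p/(2k))\rfloor,
\]
and let $J=2R+2$ be the number of units. The assumption $6\le k\le\min\{n,p\}/4$ gives
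\[
R\ge k/9,\qquad J\le k/2+1,\qquad\beta\ge1,\qquad2R\,2^\beta\le p/4,\qquad n_1+2k+5\le n.
\]
Each dictionary below has at most $2k\le p/2$ atoms outside the first $2R+1$ units. We can therefore choose $P\ge p/4$ so that it has exactly $p$ atoms. The number of inputs is
\[
N=Pn_1(R\beta+1)=\Omega(npk\log(ep/k)).
\]

\begin{proof}[Proof of Theorem~\ref{thm:predict}]
Fix a labeling and its program. For MP, OMP and BSS, repeat the last unit until there are $k$ units. It then occurs $L'=k-J+1\ge k/2$ times. Apply Theorem~\ref{thm:sim}(a). In each of these $L'$ units, let $w$ equal $1/\sqrt{2L'}$ on piece $1$ and $-1/\sqrt{2L'}$ on piece $0$. Let $w$ vanish elsewhere. Then $\|w\|=1$, and $F_{D,w}(x(u))$ is positive exactly when the label is $1$. Its magnitude is at least $\sqrt{L'/2}/(4\sqrt k)\ge1/8$.

For the Lasso we have $J+1\le k$, so Theorem~\ref{thm:sim}(b) applies. Put weights $\pm1/\sqrt2$ on the two pieces of the last unit. The margin is at least $0.19/\sqrt2>1/8$.

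In both cases $N$ signals are shattered at threshold zero. So the VC dimension of the classifiers lies between $N$ and $\Pdim(\cF)$, which gives the sample complexity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:recon}]
The first $J$ steps compute the label. If it is $1$, the remaining $L=k-J\ge k/3$ steps run along a chain of atoms, each of which increases the correlation of the next. If it is $0$, they select less useful filler atoms.

\emph{Base vectors.} In part (a), put $\xi=\zeta=1/4$ and take $b_{j,a}=z_j$ for $j<J$.

In part (b), put $\xi=\mu/4$ and $\zeta=\mu/(6k)$. Use $\beta=1$, so that $N=\Omega(npk)$ and every unit after the first has two pieces. Give each such unit two base vectors with inner product $\xi$, and let $z_j$ be their bisector. For the first unit, take unit vectors $v_1,\dots,v_P$ orthogonal to $z_1$ with $|\ip{v_a}{v_{a'}}|\le\zeta$ for $a\ne a'$. By Hoeffding's inequality and a union bound, normalized random sign vectors in dimension $\lceil4\zeta^{-2}\log p\rceil$ have this property with positive probability. Set
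\[
b_{1,a}=\sqrt{2\zeta}\,z_1+\sqrt{1-2\zeta}\,v_a.
\]
Then $\kappa_1^2=2\zeta$, and distinct base vectors of this unit have inner product in $[\zeta,3\zeta]$.

In both parts, choose unit vectors $b_{J,0}$, $b_{J,1}=g_0$ and $g_1,\dots,g_L$ with
\[
\ip{b_{J,0}}{g_0}=\xi,\qquad\ip{g_{i-1}}{g_i}=-\xi\quad(1\le i\le L),
\]
and all other inner products zero. They exist because this Gram matrix has eigenvalues at least $1-2\xi\ge1/2$. Place their span $H'$ orthogonally to $U$, to $H_1,\dots,H_{J-1}$ and to all $o_j$. Let $H_J=\spn(b_{J,0},b_{J,1})$, with bisector $z_J$. Finally take orthonormal fillers $f_{J+1},\dots,f_k$, orthogonal to everything so far. The dictionary consists of the atoms \eqref{eq:atom}, the chain $g_1,\dots,g_L$ and the fillers.

\emph{Signals.} Choose numbers
\[
c_1>\dots>c_k>c,\qquad c_1^2=(4/\kappa_1^2+8k)^{-1},\qquad c=c_1/(1+\zeta/2).
\]
Then $(1-\zeta)c_1<c$ and $c_1\le(1+\xi/2)c$. In \eqref{eq:signal}, choose $x'$ so that $\ip x{g_i}=c$ for $1\le i\le L$ and $\ip x{f_j}=c_j$. This is possible because the vectors defining $H'$ are independent.

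The component of $x$ in $H'$ has squared norm at most $2(L+2)c_1^2$, and $\kappa_j^2\ge1/2$ for $j\ge2$. So the squared norm so far is at most $\tau^2\|u\|^2+c_1^2(2/\kappa_1^2+4k)<1$. Use one more coordinate to make $\|x\|=1$.

Part (a) uses $n_1+2k+5\le n$ dimensions. Part (b) uses $n_1+O(k^2\mu^{-2}\log p)$ dimensions, which is at most $n$ for large $C$. In part (b) the limiting dictionary has Babel function at most $\max\{3k\zeta,2\xi\}=\mu/2$. Hence $\mu_k(D)\le\mu$ for small $\omega$.

\emph{The last $L$ steps.} By Lemma~\ref{lem:greedy}, the first $J$ steps select the winners, and the squared residual tends to $E=1-\sum_{j\le J}c_j^2$. We analyze the remaining steps for the limiting dictionary. Each selection will be strict and the selected atoms independent. The same selections are therefore made for small $\omega$, and the errors converge. Throughout these steps, the atoms of units $j<J$ have correlation in $[0,c)$.

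Suppose that the label is $0$. After $b_{J,0}$ is selected, $g_0$ has correlation $(1-\xi)c_J<c$, and each of $g_1,\dots,g_L$ has correlation $c$. So the fillers are selected in order, and the final squared error is at least
\[
E-L(1+\xi/2)^2c^2.
\]

Suppose that the label is $1$, and that $g_0,\dots,g_i$ have been selected in order, where $i<L$. Their coefficients $\alpha_0,\dots,\alpha_i$ lie in $[c,2c_1]$. For MP this follows from $\alpha_0=c_J$ and $\alpha_l=c+\xi\alpha_{l-1}$. For OMP the coefficient vector is $\sum_{t\ge0}(\xi\Gamma)^t(c_J,c,\dots,c)^\T$, where $\Gamma$ is the adjacency matrix of a path, and the claim follows from $2\xi\le1/2$.

The correlation of $g_{i+1}$ is therefore $c+\xi\alpha_i\ge(1+\xi)c>c_1$. Every other correlation lies in $[0,c_1]$. Indeed, it is $0$ or $\xi\alpha_{l+1}$ for a selected $g_l$, it is $c_J-\xi\alpha_0$ for $b_{J,0}$, and it is unchanged for the rest. So $g_{i+1}$ is selected next. Each step lowers the squared error by at least the squared correlation, so the final squared error is at most
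\[
E-L(1+\xi)^2c^2.
\]

The two bounds differ by more than $\xi Lc^2$, and they depend neither on the input nor on the labeling. Errors lie in $[0,1]$. Hence both the errors and their squares shatter the $N$ signals at scale $\xi Lc^2/4$, with a common threshold. This scale is $\Omega(1)$ in part (a), where $c_1^2\ge1/(9k)$. It is $\Omega(\mu^2)$ in part (b), where $c_1^2\ge\mu/(20k)$. Lemma~\ref{lem:gap} gives the lower bounds on $G_m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nolearn}]
We construct signals that force a particular dictionary, for which OMP meets ties that no linear rule can break correctly.

\emph{A dictionary in $\R^5$.} Let $e_0,\dots,e_4$ be orthonormal. Put $v_3,v_4=(e_2\pm e_3)/\sqrt2$ and $v_5,v_6=(e_2\pm e_4)/\sqrt2$. For a small constant $\vartheta>0$, let $d_1,\dots,d_6$ be the normalizations of
\[
e_0+2\vartheta e_1,\quad e_0-2\vartheta e_1,\quad v_3-3\vartheta e_1,\quad v_4-3\vartheta e_1,\quad v_5+3\vartheta e_1,\quad v_6+3\vartheta e_1.
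\]
Put $y_j=(3e_0+2v_j)/\sqrt{13}$ for $3\le j\le6$. Then $y_j\in\spn(d_1,d_j)$ for $j=3,4$, and $y_j\in\spn(d_2,d_j)$ for $j=5,6$. Moreover
\begin{equation}\label{eq:xor}
y_3+y_4=y_5+y_6.
\end{equation}
The atoms span $\R^5$, so \eqref{eq:xor} gives their only linear relation. It involves all six atoms, so any five are independent.

For $i<j$, the vector $d_j-\ip{d_i}{d_j}d_i$ has strictly larger absolute correlation with $d_j$ than with any other atom. For $(i,j)=(1,2)$ it is parallel to $2\vartheta e_0-e_1$, and we compare $4\vartheta/\sqrt{1+4\vartheta^2}$ with $3\vartheta/\sqrt{1+9\vartheta^2}$. For the other pairs, at $\vartheta=0$ the correlation is at least $3/4$ with $d_j$ and at most $1/2$ in absolute value with the rest. So the claim holds for small $\vartheta$. Consequently, OMP recovers a vector in $\spn(d_i,d_j)$ exactly if it selects $d_i$ first.

For each of the $15$ pairs $i<j$, choose $16$ pairwise nonparallel unit vectors in $\spn(d_i,d_j)$, different from $d_i$ but so close to it that $d_i$ is the strict first choice. Call these vectors \emph{anchors}. Let $Y_1$ consist of the anchors and $y_3,y_4$. Let $Y_0$ consist of the anchors and $y_5,y_6$. For small $\vartheta$, the first step on each $y_j$ is a tie between $d_1$ and $d_2$ alone. The correct choice gives error zero. The other gives positive error whichever atom follows, by independence.

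\emph{Claim.} There is $\gamma\in(0,1)$ such that, for every $0<\tau\le\gamma$, every six-atom dictionary $D'$ in any dimension, and every unit vector $e\perp\R^5$, some $y\in Y_0\cup Y_1$ has $h_{D'}(y+\tau e)\ge\gamma$.

Suppose not. Then there is a sequence along which $\tau$ and all these errors tend to zero. After an isometry fixing $\R^5$, everything lies in $\R^{12}$. For each of the $15$ pairs of atoms of $D'$, choose a plane containing it. Pass to a subsequence on which the atoms and planes converge and the choices of OMP are constant.

Every anchor lies in a limiting plane. Among the $16$ anchors of $\spn(d_i,d_j)$, two lie in the same limiting plane, which must equal $\spn(d_i,d_j)$. So the limiting planes are exactly these $15$ distinct planes. Each limiting atom lies in five of them, and hence equals some $\pm d_i$. Two atoms cannot have the same limit up to sign, since $d_i$ would then lie in nine of the planes. After relabeling and changing signs, $d'_i\to d_i$ for all $i$.

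On $y_j+\tau e$, OMP therefore eventually selects $d'_1$ or $d'_2$ first, and both correlations are positive. The choice is determined by the sign of the inner product with $d'_1-d'_2$, with zero always resolved in the same way. A halfspace and its complement are both convex, so by \eqref{eq:xor} the choice is wrong for some $j$. The error on that vector has a positive limit. This contradiction proves the claim.

\emph{The distributions.} Let $N=n-5$, and let $e'_1,\dots,e'_N$ be orthonormal and orthogonal to $\R^5$. Put $\tau=\gamma/2800$. For $s\in\{0,1\}^N$, let $\nu_s$ be the law of $(y+\tau e'_i)/\sqrt{1+\tau^2}$, where $i$ is uniform in $[N]$ and $y$ is uniform in $Y_{s_i}$.

Replace $d_1$ by the normalization of $d_1+\omega\sum_i(2s_i-1)e'_i$. This changes its correlation with $y_j+\tau e'_i$ by $(2s_i-1)\omega\tau+O(\omega^2)$. For small $\omega$, every tie is broken correctly and all strict choices are preserved. Letting $\omega\to0$ gives $\inf_D\E_{\nu_s}h_D\le\tau$.

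Now draw $s$ uniformly. Since $m\le N/2$, the index $i$ of a test signal is absent from the sample with probability at least $1/2$. Conditionally on the sample and such an $i$, the bit $s_i$ is uniform. Since $|Y_0|,|Y_1|\le242$, each $y\in Y_0\cup Y_1$ then has probability at least $1/484$. The error of OMP is homogeneous in the signal, so the claim shows that the expected risk of $\widehat D$ is at least $\gamma/(968\sqrt2)\ge\gamma/1400$. Some $s$ therefore gives expected excess risk at least $\varepsilon_0=\gamma/2800$. In infinite dimension, take $N=2m$.
\end{proof}

\end{document}
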